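# A One-Identity Proof of Contraction Under Model Error in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Jeong and Aghazadeh proved a total variation bound for discrete diffusion in which stochasticity damps inherited errors but gives more weight to errors of the learned posterior. Their proof treats the least stochastic sampler first, then factors a stochastic step into three stages and chains their bounds. We prove the full theorem from one linear identity. Each sampler is indexed by the weight it puts on keeping the current state. One subtraction then gives the error recursion for every stochasticity schedule, and the tradeoff follows from the signs of two slopes. The constants are unchanged, and a two-state example attains them. The same subtraction, with a classical inequality between contraction coefficients, also proves and strengthens their higher-dimensional theorem.

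## 1 Introduction

A trained discrete diffusion model can be sampled with varying amounts of injected noise [2, 3, 4]. With the exact posterior, all these samplers have the same marginals. With a learned posterior, they propagate errors differently.

The main theorem of Yuan, Jeong and Aghazadeh [1, Theorem 3.3] quantifies the difference. At step $k$, their bound multiplies the inherited error by $A_k$ and adds $B_k$ times the posterior error. Passing from Discrete Probability Flow (DPF) to a particular stochastic sampler lowers $A_k$ and raises $B_k$.

The proof in [1], the only one we know, passes through a predictor-corrector factorization taken from its Lemma 3.2 and from ReMDM [3]. We show that the factorization is unnecessary. The generated and true marginals obey the same affine update, one with the learned posterior and one with the exact posterior, so the two updates can be subtracted directly.

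This note makes three contributions:

- We prove every assertion of [1, Theorem 3.3] by one argument covering all schedules, with no auxiliary lemma or cited result.
- We show that the bound is attained, so the shorter argument loses nothing.
- We derive the higher-dimensional KL result [1, Theorem B.3] from the same subtraction, replacing its separate four-step proof.

## 2 Background

**Notation.** Distributions on a finite set $\mathcal S$ are row vectors, kernels are row-stochastic matrices, and $\mathbf 1$ is the all-ones column. Put $\|v\|=\frac12\sum_x|v(x)|$, so that $D_{\mathrm{TV}}(p,q)=\|p-q\|$. The contraction coefficient of a kernel $W$ is

$$
\eta_{\mathrm{TV}}(W)=\sup\Big\{\|vW\| : \sum_x v(x)=0,\ \|v\|=1\Big\}.
$$

It is at most $1$, because kernels do not increase the $\ell^1$ norm.

**Corruption process.** Fix a data distribution $p_0$, a noise distribution $\pi$, and a schedule $\alpha_t$ decreasing strictly from $\alpha_0=1$ to $\alpha_1\ge0$. Let $P_t(x,z)=p_{0\mid t}(z\mid x)$ be the exact posterior kernel. Its rows at states with $p_t(x)=0$ may be any distributions. The definition of the process and the law of total probability give

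$$
p_t=\alpha_tp_0+(1-\alpha_t)\pi,\qquad p_tP_t=p_0. \tag{1}
$$

The learned posterior $P_t^\theta$ is an arbitrary kernel.

**Controlling stochasticity.** A sampling step from $t$ to $s<t$ keeps the state, draws from the learned posterior, or draws fresh noise. Its kernel is the discrete DDIM kernel [2]

$$
aI+bP_t^\theta+c\,\mathbf 1\pi,\qquad b=\alpha_s-a\alpha_t,\quad c=1-a-b. \tag{2}
$$

We call $a$ the *keep weight*. It is *admissible* if (2) has nonnegative entries and

$$
a\le\sigma_{s\mid t}:=\frac{1-\alpha_s}{1-\alpha_t},
$$

which is the condition $c\ge0$. Since $a\le 1$, we then have $b>0$. Every $a\in[0,\sigma_{s\mid t}]$ is admissible. Negative values occur in ReMDM when the denoiser copies unmasked tokens.

The stochasticity schedule $\nu_t\ge0$ of [1] parametrizes the same family through

$$
c=\frac{\nu_t(\alpha_s-\alpha_t)}{\alpha_t},\qquad a=\frac{1-\alpha_s-c}{1-\alpha_t}.
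$$

Thus more stochasticity means a smaller keep weight. The two samplers compared in [1] are:

| Sampler | $a$ | $b$ | $c$ |
|---|---|---|---|
| DPF | $\sigma_{s\mid t}$ | $1-\sigma_{s\mid t}$ | $0$ |
| $\nu_t=\frac{\alpha_t(1-\alpha_s)}{\alpha_s-\alpha_t}$ | $0$ | $\alpha_s$ | $1-\alpha_s$ |

As in the theorem of [1], DPF means the closed-form conditional DPF update. If $\alpha_1=0$, the second row defines the first stochastic step.

## 3 Explaining the Tradeoff

The question behind the theorem is: *what does one step do to the error vector $\Delta_t=p_t^\theta-p_t$?* Fresh noise enters the generated marginal $p_t^\theta$ and the true marginal equally, so it cancels. What remains is

$$
\Delta_s=\underbrace{a\,\Delta_t}_{\text{kept error}}+\underbrace{b\,\Delta_tP_t}_{\text{denoised error}}+\underbrace{b\,p_t^\theta(P_t^\theta-P_t)}_{\text{new model error}}. \tag{3}
$$

### 3.1 Total Variation Analysis

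Fix times $1=t_1>\dots>t_{K+1}=0$. As in [1], sampling starts from $p_1^\theta=p_1$, and the posterior error is averaged over the generated marginal:

$$
\epsilon_k=\sum_xp_{t_k}^\theta(x)\,\big\|P_{t_k}^\theta(x,\cdot)-P_{t_k}(x,\cdot)\big\|.
$$

Write $h_k=\eta_{\mathrm{TV}}(P_{t_k})$ and $\sigma_k=\sigma_{t_{k+1}\mid t_k}$. Taking norms in (3) gives the following theorem, which contains [1, Theorem 3.3]. The proof is in Appendix A.1.

**Theorem 3.1 (Contraction Under Model Error).** *Let step $k$ use kernel (2) with admissible weights $(a_k,b_k,c_k)$. Set $A_k=|a_k|+b_kh_k$ and $B_k=b_k$. Then*

$$
D_{\mathrm{TV}}(p_{t_{k+1}}^\theta,p_{t_{k+1}})\le A_kD_{\mathrm{TV}}(p_{t_k}^\theta,p_{t_k})+B_k\epsilon_k, \tag{4}
$$

$$
D_{\mathrm{TV}}(p_0^\theta,p_0)\le\sum_{k=1}^K\Big(\prod_{j=k+1}^KA_j\Big)B_k\epsilon_k. \tag{5}
$$

*On the interval $0\le a_k\le\sigma_k$, the coefficient $A_k$ is nondecreasing in $a_k$ and $B_k$ is nonincreasing. The endpoints are the two samplers of Section 2, for which*

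$$
A_k^{\nu_t}=\alpha_{t_{k+1}}h_k\ \le\ \sigma_k+(1-\sigma_k)h_k=A_k^{\mathrm{DPF}},
$$

$$
B_k^{\nu_t}=\alpha_{t_{k+1}}\ \ge\ 1-\sigma_k=B_k^{\mathrm{DPF}}.
$$

The tradeoff comes from the constraint $a\alpha_t+b=\alpha_s$. A step must put weight $\alpha_s$ on the data distribution. Whatever it does not inherit by keeping the state, it must draw from the model.

The triangle inequality in this argument cannot be improved in general.

**Proposition 3.2 (Tightness).** *Fix any noise schedule, time grid, keep weights $a_k\in[0,\sigma_k]$, and numbers $0\le\gamma_k\le(1-\alpha_{t_k})/2$. There is a two-state uniform diffusion and a learned posterior with $\epsilon_k=\gamma_k$ for which (4) and (5) are equalities.*

### 3.2 Comparison with the Original Proof

The table lists what the keep weight removes from the proof in [1].

| | Proof in [1] | Proof here |
|---|---|---|
| Samplers | DPF first, then stochastic schedules | All together |
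| Imported facts | Predictor-corrector factorization and a further split of the corrector | None |
| Stochastic step | Three chained bounds through two intermediate marginals | One identity |
| Bookkeeping | Six stage coefficients, then recombined | The weights $a$ and $b$ |
| Tradeoff | Two separate comparisons of the endpoints | Two slopes, valid on the whole interval |

The DPF estimate in [1] is already the case $c=0$ of our computation, and [1] also notes that its special schedule reduces to denoising followed by renoising. The simplification is that one computation covers both samplers and everything between them. Appendix A.2 checks that our coefficients agree with those of [1] for the intermediate schedules too. Appendix A.3 treats higher dimensions.

## 4 Related Work

**Samplers with adjustable stochasticity.** The family (2) and its parametrization by the keep weight come from Song, Meng and Ermon [2, Appendix A], and are recalled in [1]. ReMDM [3] develops remasking samplers and their predictor-corrector form. Kollovieh, Ayadi and Günnemann [4] write the family for general $\pi$ as an interpolation between the two endpoints used here, and prove that it preserves the marginals. The error bounds that we reprove are due to [1].

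**Perturbation bounds and contraction coefficients.** Splitting an error into an inherited part and a one-step perturbation is standard for Markov chains; see Mitrophanov [5] and Rudolf and Schweizer [6, Eq. (3.3)]. Identity (3) is that split for kernel (2). An additive bound of this kind for discrete diffusion appears in [7]. The inequality $\eta_{\mathrm{TV}}^2\le\eta_{\mathrm{KL}}$ used in Appendix A.3 is classical [8, 9] and is recorded in [10, Eq. (2)]. We include a proof and use it to deduce the KL theorem of [1] from a total variation recursion.

## 5 Conclusion

Contraction under model error follows from subtracting two affine updates, and the keep weight makes its dependence on stochasticity explicit. One limitation carries over from [1]. The error $\epsilon_k$ is averaged over the sampler's own marginal and changes with the sampler, so comparing coefficients does not by itself rank final sample quality.

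## A Theoretical Results

### A.1 Proofs of the Main Results

**Proof of Theorem 3.1 (Contraction Under Model Error).** Write $t=t_k$ and $s=t_{k+1}$, and drop the index $k$. We have

$$
p_s^\theta=a\,p_t^\theta+b\,p_t^\theta P_t^\theta+c\,\pi,\qquad p_s=a\,p_t+b\,p_tP_t+c\,\pi.
$$

The first equation is the update (2). The second holds because, by (1), its right side puts weight $a\alpha_t+b=\alpha_s$ on $p_0$ and the rest on $\pi$. Subtracting gives

$$
\Delta_s=a\,\Delta_t+b\,\Delta_tP_t+b\,p_t^\theta(P_t^\theta-P_t).
$$

The three terms have norms at most $|a|\|\Delta_t\|$, $bh\|\Delta_t\|$ and $b\epsilon$. The second bound uses that $\Delta_t$ sums to zero, and the third is the triangle inequality over rows. This proves (4). Iterating from $\Delta_1=0$ gives (5).

For $a\ge0$, substituting $b=\alpha_s-a\alpha_t$ gives

$$
A=\alpha_sh+(1-\alpha_th)\,a,\qquad B=\alpha_s-\alpha_t\,a.
$$

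The slopes are $1-\alpha_th\ge0$ and $-\alpha_t\le0$. Evaluating at $a=0$ and $a=\sigma$ gives the stated coefficients and inequalities. ∎

**Remark (restarts).** Identity (3) does not use $s<t$. A forward step to $s>t$ is kernel (2) with $a=\alpha_s/\alpha_t$ and $b=0$, so it has $A=\alpha_s/\alpha_t$ and $B=0$. Hence (5) also holds along any sequence of forward steps and reverse steps (2) ending at time $0$. With one forward step, this is the restart bound that [1] appends to its proof.

**Proof of Proposition 3.2 (Tightness).** Take $p_0=\pi=(\frac12,\frac12)$ and $w=(1,-1)$, so $\|w\|=1$. Bayes' rule gives $P_t=\alpha_tI+(1-\alpha_t)\mathbf 1\pi$. Thus $wP_t=\alpha_tw$ and $h_k=\alpha_{t_k}$.

Set $P_{t_k}^\theta=P_{t_k}+\gamma_k\mathbf 1w$. This is a kernel by the bound on $\gamma_k$, and $\epsilon_k=\gamma_k$. By (3) and induction, $\Delta_{t_k}=d_kw$, where $d_1=0$ and $d_{k+1}=A_kd_k+B_k\gamma_k\ge0$. Since $\|\Delta_{t_k}\|=d_k$, both bounds are equalities. ∎

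### A.2 Agreement with the Three-Stage Coefficients

This check is not needed for the proof. For a general schedule, [1] uses the stage weights

$$
\sigma=\sigma_{s\mid t},\qquad \sigma^b=1-\frac{c\,\alpha_s}{(1-c)(1-\alpha_s)},\qquad \sigma^f=1-c.
$$

Its three chained bounds give

$$
A=\sigma^f\big[\sigma^b(\sigma+(1-\sigma)h)+(1-\sigma^b)h\big],\qquad B=\sigma^f\big[\sigma^b(1-\sigma)+1-\sigma^b\big].
$$

Wherever the stage weights are defined,

$$
\sigma^f\sigma^b\sigma=\frac{1-\alpha_s-c}{1-\alpha_t}=a,\qquad \sigma^f-a=b.
$$

The coefficients therefore equal $a+bh$ and $b$. The triangle inequalities in [1] need $\sigma^b\ge0$, that is, $a\ge0$. Theorem 3.1 agrees with them throughout that range and also covers admissible $a<0$.

### A.3 Extension to Higher Dimensions

Logarithms are natural. For a kernel $W$, let $\eta_{\mathrm{KL}}(W)$ be the supremum of $D_{\mathrm{KL}}(pW\Vert qW)/D_{\mathrm{KL}}(p\Vert q)$ over pairs with finite nonzero denominator. We use Pinsker's inequality, $2\|p-q\|^2\le D_{\mathrm{KL}}(p\Vert q)$.

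**Lemma A.1 (Comparison of Coefficients [8, 9, 10]).** *Every kernel satisfies $\eta_{\mathrm{TV}}(W)^2\le\eta_{\mathrm{KL}}(W)$.*

**Proof.** Let $v$ sum to zero with $\|v\|=1$. Its positive and negative parts are distributions with disjoint supports. Let $m$ be their average. For $0<r<\frac12$,

$$
D_{\mathrm{KL}}(m+rv\Vert m)=(\tfrac12+r)\ln(1+2r)+(\tfrac12-r)\ln(1-2r)=2r^2+O(r^4).
$$

Pinsker's inequality for $(m+rv)W$ and $mW$ gives $2r^2\|vW\|^2\le\eta_{\mathrm{KL}}(W)\,(2r^2+O(r^4))$. Divide by $2r^2$ and let $r\to0$. ∎

Now let the state space be $\mathcal S^D$ and allow any corruption process. At step $k$, from state $x$, the sampler draws $z$ from the posterior and passes it through a decoder kernel $W_{k,x}$. The exact and learned transitions are

$$
Q_k(x,\cdot)=P_{t_k}(x,\cdot)W_{k,x},\qquad Q_k^\theta(x,\cdot)=P_{t_k}^\theta(x,\cdot)W_{k,x}.
$$

As in [1], assume $p_{t_{k+1}}=p_{t_k}Q_k$, $p_{t_{k+1}}^\theta=p_{t_k}^\theta Q_k^\theta$ and $p_1^\theta=p_1$. Let $\bar P_t(x,\cdot)$ be the product of the coordinate marginals of $P_t(x,\cdot)$. Write $\mathbb E_k$ for expectation over $x\sim p_{t_k}^\theta$.

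**Theorem A.2 (General Decoders).**

*(i) Bounds (4) and (5) hold with $A_k=\eta_{\mathrm{TV}}(Q_k)$ and $B_k=\max_x\eta_{\mathrm{TV}}(W_{k,x})$.*

*(ii) Suppose that $\eta_{\mathrm{KL}}(Q_k)\le\eta_k$ and $\max_x\eta_{\mathrm{KL}}(W_{k,x})\le\xi_k$, and that $\kappa_k,\delta_k\ge0$ satisfy*

$$
\mathbb E_kD_{\mathrm{KL}}\big(P_{t_k}^\theta(x,\cdot)\Vert\bar P_{t_k}(x,\cdot)\big)\le\kappa_k^2,\qquad
\mathbb E_kD_{\mathrm{KL}}\big(P_{t_k}(x,\cdot)\Vert\bar P_{t_k}(x,\cdot)\big)\le\delta_k^2.
$$

*Then*

$$
D_{\mathrm{TV}}(p_0^\theta,p_0)\le\frac1{\sqrt2}\sum_{k=1}^K\sqrt{\xi_k}\,(\kappa_k+\delta_k)\prod_{j=k+1}^K\sqrt{\eta_j}.
$$

When the learned posterior is a product, the first divergence in (ii) is the sum of the coordinate divergences. Part (ii) is then [1, Theorem B.3], where $\kappa_k$ is called $\epsilon_k$.

**Proof.** Subtracting the two updates gives

$$
\Delta_{t_{k+1}}=\Delta_{t_k}Q_k+\mathbb E_k\Big[\big(P_{t_k}^\theta(x,\cdot)-P_{t_k}(x,\cdot)\big)W_{k,x}\Big].
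$$

Here $Q_k$ and each $W_{k,x}$ act on vectors that sum to zero. Taking norms and iterating proves (i).

For (ii), Lemma A.1 gives $A_k\le\sqrt{\eta_k}$ and $B_k\le\sqrt{\xi_k}$. The triangle inequality, followed by the inequalities of Pinsker and Jensen, gives

$$
\epsilon_k\le\mathbb E_k\big\|P_{t_k}^\theta(x,\cdot)-\bar P_{t_k}(x,\cdot)\big\|+\mathbb E_k\big\|P_{t_k}(x,\cdot)-\bar P_{t_k}(x,\cdot)\big\|\le\frac{\kappa_k+\delta_k}{\sqrt2}.
$$

Substitute these three bounds into (5). ∎

**Remark.** Part (i) can be much stronger than part (ii). Take one-dimensional masking diffusion with at least two tokens in the support of $p_0$. Use $\alpha_t=1-t$ and DPF on a uniform grid, so that $b_k=1/(K-k+1)$.

Each $Q_k$ fixes those tokens, so both of its contraction coefficients equal $1$. Each decoder multiplies zero-sum vectors by $b_k$, so $B_k=b_k$. At the mask state, the decoder multiplies the KL divergence between mask-free distributions by $b_k$, so $\xi_k\ge b_k$. The total weight on the per-step errors is therefore $\sum_{n\le K}1/n\le1+\ln K$ in (i), and at least $\sum_{n\le K}n^{-1/2}\ge\sqrt K$ in (ii).
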